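# The $L_1$-norm density estimator process beyond metric entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giné, Mason and Zaitsev proved, under an entropy condition, a functional central limit theorem for the centered $L_1$-norm of the kernel density estimator indexed by the kernel. We find the exact condition for its Gaussian white noise version. For a countable, $L_2$-relatively compact class of kernels on $[-1/2,1/2]$, that version holds if and only if $\sup_K\sum_k|\hat K(k)|^2|g_k|^2$ is almost surely finite, where the $g_k$ are independent standard complex Gaussian variables.

For the density estimator itself, we obtain the theorem for Sobolev balls of every order $0<s<1/2$. Here we assume that $\sqrt f$ has bounded variation, that $f$ has all moments, and that $h_n=n^{-\alpha}$ with $0<\alpha<2s/(1+2s)$. A class built from locally decodable codes shows that, without the entropy condition, convergence can depend on $f$.

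The main tool is an inequality for $L_1$-norms of Gaussian Fourier series, proved by transportation of measure. It also shows that, for large $M$ and small $\epsilon$, a Gaussian Toeplitz matrix needs order $\epsilon^{-2}M\log M$ rows, and no more, to embed $\ell_2^M$ in $\ell_1$ with expected error $\epsilon$.

*AMS subject classifications.* 60F17, 60G15, 62G07, 46B09.

*Key words and phrases.* Kernel density estimator, $L_1$-norm, functional central limit theorem, random Fourier series, transportation inequality, Toeplitz matrix.

## 1. Introduction: Large classes of kernels

Consider independent real observations $X,X_1,X_2,\dots$ with density $f$, and bandwidths $h_n\to0$. By a *kernel* we mean a function $K\in L_2(\mathbf R)$ that vanishes off $[-1/2,1/2]$ and has integral 1. Put
$$f_{n,K}(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad
\xi_n(K)=\sqrt n\,\big\{\|f_{n,K}-Ef_{n,K}\|_1-E\|f_{n,K}-Ef_{n,K}\|_1\big\}.$$

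Devroye and Györfi (1985) asked for the limit law of the $L_1$ error. Central limit theorems under regularity assumptions were found by Csörgő and Horváth (1988) and Horváth (1991). Using the method of Beirlant and Mason (1995), Mason showed that $\xi_n(K)$ is asymptotically normal for every $f$ when $K$ is bounded and $nh_n^2\to\infty$ [see Eggermont and LaRiccia (2001)]. Rates are given in Zaitsev (2014).

Giné, Mason and Zaitsev (2003), cited below as GMZ, made this result uniform in the kernel. Let $dW$ be white noise on $\mathbf R$, and let $\xi$ be the centered Gaussian process with covariance
$$\sigma(K_1,K_2)=\int_{-1}^1\operatorname{Cov}\big(|K_1*dW(0)|,\,|K_2*dW(t)|\big)\,dt .$$
They proved that $\xi_n\to\xi$ weakly in $\ell^\infty(\mathcal K)$ for every $f$, provided that $nh_n^2\to\infty$, the class $\mathcal K$ is uniformly bounded, and its $L_2$ covering numbers satisfy
$$\int_0^\infty\log N(\mathcal K,\epsilon)\,d\epsilon<\infty. \tag{1.1}$$
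Among Sobolev balls, (1.1) requires more than one derivative.

We ask which classes obey this limit theorem. They turn out to include classes vastly larger than (1.1) allows. The reason is that a class with large entropy may consist mostly of kernels whose spectrum is spread out, and spreading the spectrum reduces the fluctuations of the $L_1$-norm.

We begin with white noise, where we give a necessary and sufficient condition. If a signal is observed in white noise and the error is measured on $[0,1]$, the process corresponding to $\xi_n$ is
$$\xi^W_h(K)=\int_0^1\big\{|K_h*dW(x)|-E|K_h*dW(x)|\big\}\,dx,\qquad K_h=h^{-1}K(\cdot/h).$$
Write $\hat K(k)=\int K(u)e^{-\mathrm i\pi ku}\,du$. Let $g_0,g_1,\dots$ be independent standard complex Gaussian variables, meaning that their real and imaginary parts are independent $N(0,1)$. The condition is
$$\sup_{K\in\mathcal K}\sum_{k\ge0}|\hat K(k)|^2|g_k|^2<\infty\quad\text{a.s.} \tag{1.2}$$
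By Fatou's lemma, the supremum is unchanged if $\mathcal K$ is replaced by a countable dense subclass.

**THEOREM 1.1.** *Let $\mathcal K$ be a countable class of kernels that is relatively compact in $L_2$. If (1.2) holds, then $\xi_h^W\to\xi$ weakly in $\ell^\infty(\mathcal K)$ as $h\to0$. If (1.2) fails, then $\sup_{K}|\xi_h^W(K)|=\infty$ a.s. for every $h\le1/2$.*

Thus the processes converge as soon as they are bounded, and the phases of the Fourier coefficients play no role. Countability serves only to avoid a choice of versions.

For the density estimator we assume
$$\int_{\mathbf R}\operatorname{osc}\big(\sqrt f,[x-h,x+h]\big)\,dx=o(\sqrt h)\qquad\text{as }h\to0, \tag{1.3}$$
where osc is the supremum minus the infimum. This holds when $\sqrt f$ has bounded variation, and so for every bounded density that is monotone on each of finitely many intervals covering $\mathbf R$. For $r>0$ set
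$$\tau(r)=\sup_{K\in\mathcal K}\sum_{k\ge0}|\hat K(k)|^2\log(k+2)\,\min\Big(1,\frac{k+1}r\Big).$$

**THEOREM 1.2.** (a) *Let $f$ satisfy (1.3), let $R_n\ge1$ satisfy $\sqrt n\,P(|X|>R_n)\to0$, and put $T_n=R_n/h_n$. If $h_n\to0$ and*
$$T_n\,\tau\Big(\frac n{T_n\log^5n}\Big)\to0, \tag{1.4}$$
*then $\xi_n\to\xi$ weakly in $\ell^\infty(\mathcal K)$.*

(b) *Let $f$ be uniform on $[0,1]$, and let $\mathcal K$ be bounded in $L_2$ and violate (1.2). For every sequence $h_n^*\to0$ there are bandwidths $h_n\ge h_n^*$, $h_n\to0$, for which $\sup_K|\xi_n(K)|$ is not bounded in probability.*

In the next two examples, $\mathcal K$ consists of all kernels with $\sum_{k\ge0}w_k|\hat K(k)|^2\le R$. The constant $R$ is larger than the value of this sum for the uniform kernel.

**EXAMPLE 1.1.** Take $w_k=(k+1)^{2s}$ with $0<s<1/2$. The entropy is of order $\epsilon^{-1/s}$, so even its square root is not integrable. On the other hand, $\tau(r)=O(r^{-2s}\log r)$.

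Suppose that $f$ satisfies (1.3) and has all moments. Then $R_n$ can be an arbitrarily small power of $n$, and Theorem 1.2 applies to $h_n=n^{-\alpha}$ whenever $0<\alpha<2s/(1+2s)$. For the usual bandwidth $n^{-1/5}$, any $s>1/8$ suffices.

**EXAMPLE 1.2.** Take $w_k=\log^\beta(k+2)$ with $\beta>0$. Now the entropy grows faster than every power of $1/\epsilon$.

Condition (1.2) holds for $\beta\ge1$, since $|g_k|^2=O(\log k)$ a.s. It fails for $\beta<1$, since $\mathcal K$ contains the kernels $1+\delta(\log k)^{-\beta/2}\cos2\pi ku$, $|u|\le1/2$, $k\ge2$, for some $\delta>0$. For $\beta>1$ and compactly supported $f$ satisfying (1.3), Theorem 1.2 gives convergence when $h_n(\log n)^{\beta-1}\to\infty$.

Both theorems rest on one inequality. Let $(\mathbb Y,\mu)$ be a probability space, and let $e_0,e_1,\dots$ be a finite or infinite orthonormal sequence of complex functions on it with $|e_k|\equiv1$. Let $g_{ik}$, $1\le i\le T$, be independent standard complex Gaussian variables. For $c\in\ell_2$, with norm $|c|$, put
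$$S_c(i,y)=\operatorname{Re}\sum_kc_kg_{ik}e_k(y).$$
Each $S_c(i,y)$ is $N(0,|c|^2)$. For real functions of $(i,y)$, write $\langle u,v\rangle=\sum_i\int uv\,d\mu$ and $\|u\|^2=\langle u,u\rangle$. With $\kappa=\sqrt{2/\pi}$, define
$$Z_a(c)=\big\langle a,\,|S_c|-\kappa|c|\big\rangle,\qquad \Gamma(\mathcal C)^2=E\sup_{c\in\mathcal C}\sum_k|c_k|^2|g_k|^2 .$$
Throughout, $L$ denotes a universal constant whose value may change.

**THEOREM 1.3.** *For every $T$, every nonrandom $a$ with $\|a\|<\infty$ and every countable $\mathcal C\subset\ell_2$,*
$$E\sup_{c\in\mathcal C}|Z_a(c)|\le L\|a\|\,\Gamma(\mathcal C).$$

For $a\equiv T^{-1/2}$, this bounds an empirical process by a constant times the $L_2$-norm of its envelope, with no entropy term. For the unit ball of $\mathbf C^M$ the bound is of order $\sqrt{\log M}$, while the contraction principle gives $\sqrt M$. One consequence is a Dvoretzky theorem for random convolutions.

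**COROLLARY 1.1.** *Let $A=(\gamma_{u-v})$ be an $N\times M$ Toeplitz matrix with independent $N(0,1)$ variables $\gamma_l$, where $2\le M\le N$. Then*
$$E\sup_{x\in\mathbf R^M,\,|x|=1}\Big|\frac{\|Ax\|_1}{\kappa N}-1\Big|\le L\sqrt{\frac{M\log M}N}.$$
*If $M$ exceeds a universal constant, the left side is at least $L^{-1}\min\big(1,\sqrt{M\log M/N}\big)$.*

The theorem of GMZ holds for every density. Our last result shows that this feature is lost for large classes. In particular, (1.3) cannot be deleted from Theorem 1.2(a).

**THEOREM 1.4.** *There is a countable, uniformly bounded class of kernels with the following properties.*

(a) *If $h_n=(\log n)^{-B}$ for some $B>0$, and $f$ has compact support and satisfies (1.3), then (1.4) holds with constant $R_n$, and $\xi_n\to\xi$ weakly in $\ell^\infty(\mathcal K)$.*

(b) *For every sequence $h_n\to0$ there is a density on $[0,1]$ for which $\sup_K|\xi_n(K)|$ is not bounded in probability.*

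For the density estimator we do not have a necessary and sufficient condition. We do not know whether the range of bandwidths in Example 1.1 is optimal, or whether (1.3) can be replaced by boundedness of $f$.

Theorem 1.1 is reminiscent of the central limit theorem of Marcus and Pisier (1981) for continuous random Fourier series, which concerns the series themselves rather than their norms. For Euclidean norms, bounds of the type of Theorem 1.3 belong to the theory of second-order chaos [Krahmer, Mendelson and Rauhut (2014)]. The closest results for $\ell_1$-norms of Gaussian convolutions are the following.

- Dirksen, Jung and Rauhut (2017) prove two-sided bounds for vectors whose sparsity is at most about the square root of the length. For Corollary 1.1 this corresponds to $N$ of order at least $M^2$. For lower bounds at larger sparsity, see Mendelson, Rauhut and Ward (2018).
- Dirksen, Mendelson and Stollenwerk (2022) use the strong concentration enjoyed by vectors with a spread-out spectrum. They produce such vectors by composing with further random matrices.

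To prove Theorem 1.3 we reveal the maximizing $c$ gradually, largest coefficients first. At each stage we transport the noise at the new frequencies back to a Gaussian law. This combines the sequential couplings of Marton (1986) and Talagrand (1996) with the idea of measuring the information in successive approximations of a maximizer [Asadi, Abbe and Verdú (2018); see also Chu and Raginsky (2023)].

Section 2 constructs the coupling, and Section 3 proves Theorem 1.3. Sections 4 and 5 prove Theorems 1.1 and 1.2. Corollary 1.1 and Theorem 1.4 are proved in Sections 6 and 7.

## 2. Transportation techniques

We use two theorems of Talagrand. Below, $H(\nu|\gamma)$ denotes relative entropy.

**FACT 2.1** [Talagrand (1996)]. *Let $\gamma$ be the standard Gaussian law on $\mathbf R^d$, and let $H(\nu|\gamma)<\infty$. The optimal quadratic transport map $\Psi$ from $\nu$ to $\gamma$ satisfies $\int|\Psi(x)-x|^2\,d\nu\le2H(\nu|\gamma)$.*

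The map exists because $\nu$ is absolutely continuous. It can be chosen jointly measurable when $\nu$ depends measurably on a parameter [Villani (2009), Theorem 9.4 and Corollary 5.22].

**FACT 2.2** [Talagrand (1994); see Talagrand (2014), Section 10.2]. *Let $\mathcal T\subset\ell_2$ be countable and real, and let $Y_k$ be independent with density $e^{-|y|}/2$. There are increasing partitions $\mathcal A_m$ of $\mathcal T$, with $|\mathcal A_0|=1$ and $|\mathcal A_m|\le2^{2^m}$, such that*
$$\sup_{t\in\mathcal T}\sum_{m\ge0}2^m\Delta(A_m(t))\le L\,E\sup_{t\in\mathcal T}\sum_kt_kY_k .$$
*Here $A_m(t)$ is the cell containing $t$, and $\Delta$ is the $\ell_\infty$ diameter.*

For the rest of this section, $\mathcal C$ is a countable subset of the unit sphere of $\ell_2$ with $\Gamma=\Gamma(\mathcal C)<\infty$. Note that $\Gamma^2\ge2$. Put
$$t_k(c)=|c_k|^2+2^{-k-1},\qquad\text{so that}\quad\sum_kt_k(c)\le2 .$$
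We may realize $Y_k$ as $(|g_k|^2-|g_k'|^2)/2$, with $g'$ an independent copy of $g$. Fact 2.2 then gives partitions of $\mathcal C$ for which
$$\sup_c\sum_m2^m\Delta(A_m(c))\le L\Gamma^2, \tag{2.1}$$
where diameters refer to the distance $\|t(c)-t(c')\|_\infty$.

We first sort the frequencies of $c$ by size. For $\ell\ge0$, let $m_\ell(c)$ be the least $m$ with $\Delta(A_m(c))\le4^{-\ell}$, and let $B_\ell(c)=A_{m_\ell(c)}(c)$. The sets $B_\ell(c)$ form increasing partitions, and $m_\ell$ is constant on each cell. Define
$$J_\ell(c)=\Big\{k:\inf_{c'\in B_\ell(c)}t_k(c')\ge4^{-\ell}\Big\},\qquad I_\ell(c)=J_\ell(c)\setminus J_{\ell-1}(c),\qquad J_{-1}=\emptyset .$$
The finite sets $J_\ell(c)$ increase to the set of all frequencies, and $B_\ell(c)$ determines $J_0(c),\dots,J_\ell(c)$. The diameter bound on $B_{\ell-1}(c)$, or $t_k\le2$ when $\ell=0$, gives
$$4^{-\ell}\le t_k(c)\le8\cdot4^{-\ell},\qquad k\in I_\ell(c). \tag{2.2}$$
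Moreover,
$$\sum_\ell4^{-\ell}|J_\ell(c)|\le\tfrac43\sum_kt_k(c)\le3,\qquad \sum_\ell4^{-\ell}2^{m_\ell(c)}\le L\Gamma^2. \tag{2.3}$$
For the second bound, observe that $m_\ell(c)=m\ge1$ forces $4^{-\ell}<\Delta(A_{m-1}(c))$. The sum of $4^{-\ell}$ over such $\ell$ is therefore at most $\frac43\Delta(A_{m-1}(c))$, and (2.1) applies.

Next we discretize. For $j\ge0$ and $k\in I_\ell(c)$, obtain $c_k^{(j)}$ by rounding the real and imaginary parts of $c_k$ toward zero to multiples of $2^{2-j-\ell}$. By (2.2), $c^{(0)}=0$, and for given $\ell$ there are at most $4^{j+1}$ possible values of $c_k^{(j)}$. Also,
$$|c_k^{(j)}|\le|c_k|,\qquad |c_k-c^{(j)}_k|\le6\cdot2^{-j}\sqrt{t_k(c)},\qquad |c_k^{(j)}-c_k^{(j-1)}|\le6\cdot2^{-j}\sqrt{t_k(c)} . \tag{2.4}$$

Write $G_k=(g_{ik})_{i\le T}$, a standard Gaussian vector in $\mathbf R^{2T}$, and $G=(G_k)$. Let $\zeta$ be an $N(0,1)$ variable independent of $G$.

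Fix $j\ge1$ and a random element $\mathbf c$ of $\mathcal C$. Call a random sequence $b$ *predictable* if $|b|$ is bounded and
$$b_k=\theta_k(\ell,\mathbf c_k^{(j)})\qquad\text{for }k\in I_\ell(\mathbf c),$$
with nonrandom functions $\theta_k$. Both $\mathbf c^{(j)}$ and $\mathbf c^{(j-1)}$ are predictable. Predictability is preserved by sums and by multiplication by a bounded nonrandom sequence.

**LEMMA 2.1.** *Let $\mathbf c\in\mathcal C$ and $\varepsilon\in\{-1,1\}$ be functions of $G$ taking finitely many values, and let $j\ge1$. There is a function $\tilde G=(\tilde g_{ik})$ of $G$ such that*
$$E\sum_kt_k(\mathbf c)\,|G_k-\tilde G_k|^2\le L(\Gamma^2+j). \tag{2.5}$$
*For every predictable $b$ and every $(i,y)$, the series*
$$\tilde S_b(i,y)=\sum_\ell\operatorname{Re}\sum_{k\in I_\ell(\mathbf c)}b_k\tilde g_{ik}e_k(y)$$
*converges in mean square and has the following properties.*

(i) $E\tilde S_b(i,y)^2=E|b|^2$.

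(ii) *If $|b|\le1$, then $\tilde U_b(i,y):=\tilde S_b(i,y)+(1-|b|^2)^{1/2}\zeta$ is $N(0,1)$ and independent of $\varepsilon$.*

**PROOF.** We omit the argument $\mathbf c$ from $B_\ell,m_\ell,I_\ell,J_\ell$. Set
$$\Theta_\ell=\big(\varepsilon,\,B_\ell,\,(\mathbf c_k^{(j)})_{k\in J_\ell}\big),\qquad \mathcal F_\ell=\sigma\big(\Theta_\ell,\,(G_k)_{k\in J_{\ell-1}}\big).$$
These $\sigma$-fields increase with $\ell$.

The number $\lambda_\ell=2^{m_\ell+1}+2(j+1)|J_\ell|$ is a function of $\Theta_\ell$. The sum of $e^{-\lambda_\ell}$ over all possible values of $\Theta_\ell$ is at most $2\sum_{m\ge0}(2/e^2)^{2^m}<1$. By Gibbs' inequality, the Shannon entropy satisfies $H(\Theta_\ell)\le E\lambda_\ell$.

Let $\nu_\ell$ be the conditional law of $(G_k)_{k\in I_\ell}$ given $\mathcal F_\ell$. Given $\Theta_\ell=\theta$, the set $J_\ell$ is fixed, and the law of $(G_k)_{k\in J_\ell}$ has density at most $1/P(\Theta_\ell=\theta)$ with respect to the standard Gaussian law. Its relative entropy is therefore at most $-\log P(\Theta_\ell=\theta)$. The chain rule for relative entropy yields
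$$E\,H(\nu_\ell|\gamma)\le H(\Theta_\ell)\le E\lambda_\ell .$$
Define $(\tilde G_k)_{k\in I_\ell}$ by applying to $(G_k)_{k\in I_\ell}$ the map of Fact 2.1 for $\nu_\ell$. By (2.2), the left side of (2.5) is at most $16\sum_\ell4^{-\ell}E\lambda_\ell$. Thus (2.5) follows from (2.3).

The vector $(\tilde G_k)_{k\in I_\ell}$ is $\mathcal F_{\ell+1}$-measurable, and it is standard Gaussian given $\mathcal F_\ell$. Hence the $\ell$th term $d_\ell$ of $\tilde S_b(i,y)$ is conditionally centered Gaussian, with the $\mathcal F_\ell$-measurable variance $v_\ell=\sum_{k\in I_\ell}|b_k|^2$. This gives the convergence and (i).

For real $u$, the variables $\exp\sum_{\ell<q}(\mathrm iud_\ell+u^2v_\ell/2)$, $q\ge0$, form a bounded martingale with respect to $\mathcal F_q$. Since $\varepsilon$ is $\mathcal F_0$-measurable,
$$E\big[\exp(\mathrm iu\tilde S_b(i,y)+u^2|b|^2/2)\,\big|\,\varepsilon\big]=1 .$$
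Integrating first over $\zeta$, we obtain $E[\exp(\mathrm iu\tilde U_b(i,y))\mid\varepsilon]=e^{-u^2/2}$, which is (ii). $\square$

The array $\tilde G$ need not be independent of $\mathbf c$. We will use only the one-dimensional statements (i) and (ii).

## 3. Increments of the process and proof of Theorem 1.3

Put $D(u,v)=|u+v|-|u|$ and $\rho(u,u')=\min(1,2|u-u'|/|u|)$, with $\rho(0,u')=1$.

**LEMMA 3.1.** *For real $u,u',v,v'$ and $t>0$,*
$$|D(u,v)-D(u',v')|\le|v-v'|+2|v|\rho(u,u'), \tag{3.1}$$
$$|D(u,v)-v\operatorname{sgn}u|\le2|v|\,1_{\{|u|\le t\}}+2v^2/t. \tag{3.2}$$
*If $U$ is $N(0,1)$ and $E(U-U')^2\le\eta^2$, then*
$$P(\operatorname{sgn}U\ne\operatorname{sgn}U')\le E\rho(U,U')^2\le5\eta^{2/3}. \tag{3.3}$$

**PROOF.** Since $D$ is 1-Lipschitz in its second argument, we may take $v'=v$ in (3.1). If $\rho=1$, use $|D(\cdot,v)|\le|v|$. If $\rho<1$, then $u$ and $u'$ have the same sign and $|u'|\ge|u|/2$. The difference then vanishes for $|v|\le|u|/2$. For larger $|v|$ it is at most $2|u-u'|=|u|\rho\le2|v|\rho$.

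The left side of (3.2) is at most $2|v|1_{\{|u|\le|v|\}}$, which gives (3.2). Finally, $\rho=1$ when the signs differ, and $E\rho^2\le P(|U|\le t)+4\eta^2/t^2$. Take $t=\eta^{2/3}$. $\square$

Keep the assumptions of Section 2, and let $\|a\|\le1$. For $|b|\le1$ define
$$\bar Z(b)=E_\zeta\big\langle a,\,|S_b+(1-|b|^2)^{1/2}\zeta|-\kappa\big\rangle .$$
Then $\bar Z(0)=0$, and by (2.4), $\bar Z(c^{(j)})\to Z_a(c)$ in $L_1(P)$ for each $c\in\mathcal C$.

We will use the following comparison twice. Let $P_M$ set to zero the coordinates $k>M$. Fix $j\ge1$, and let $\pi(c)$ stand either for $c^{(j-1)}$ or for $P_Mc^{(j)}$. Given a finite $F\subset\mathcal C$, choose $\mathbf c\in F$ and a sign $\varepsilon$ that maximize $\varepsilon\{\bar Z(\mathbf c^{(j)})-\bar Z(\pi(\mathbf c))\}$. Apply Lemma 2.1, and put
$$b=\mathbf c^{(j)},\quad b'=\pi(\mathbf c),\quad v=S_b-\tilde S_b,\quad v'=S_{b'}-\tilde S_{b'} .$$
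By (ii), $E\,\varepsilon\langle a,|\tilde U_b|-|\tilde U_{b'}|\rangle=0$. Therefore
$$E\max_{c\in F}|\bar Z(c^{(j)})-\bar Z(\pi(c))|=E\,\varepsilon\big\langle a,\,D(\tilde U_b,v)-D(\tilde U_{b'},v')\big\rangle. \tag{3.4}$$
Write $\mathcal E_j=\Gamma^2+j$. Orthonormality of the $e_k$ and (2.5) give
$$E\|v\|^2+E\|v'\|^2\le L\mathcal E_j . \tag{3.5}$$
Suppose that $|b-b'|\le\delta$ always. Then (i) gives, at every $(i,y)$,
$$E(\tilde U_b-\tilde U_{b'})^2\le E|b-b'|^2+E\big||b|^2-|b'|^2\big|\le4\delta .$$
Consequently, by (3.3),
$$E\rho(\tilde U_b,\tilde U_{b'})^2\le L\delta^{1/3}. \tag{3.6}$$

**PROPOSITION 3.1.** *Under the assumptions above, for every $j\ge0$,*
$$E\sup_{c\in\mathcal C}|Z_a(c)-\bar Z(c^{(j)})|\le L\Gamma\sqrt{j+1}\;2^{-j/6}.$$

**PROOF.** Take $j\ge1$ and $\pi(c)=c^{(j-1)}$. By (2.4) we may use $\delta=9\cdot2^{-j}$. By (2.4) and (2.5), $E\|v-v'\|^2\le L4^{-j}\mathcal E_j$. Inequality (3.1) and the Cauchy–Schwarz inequality bound (3.4) by
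$$(E\|v-v'\|^2)^{1/2}+2(E\|v\|^2)^{1/2}\big(E\|a\,\rho(\tilde U_b,\tilde U_{b'})\|^2\big)^{1/2}\le L\mathcal E_j^{1/2}2^{-j/6}.$$
Sum these bounds over all levels above the given one, and let $F$ increase to $\mathcal C$. $\square$

**PROOF OF THEOREM 1.3.** We may assume that $\|a\|=1$ and that $\mathcal C$ is finite. For subsets of the unit sphere, use Proposition 3.1 with $j=0$.

In general, let $R=\sup_{\mathcal C}|c|\le\Gamma(\mathcal C)$. For $p\ge0$, let $V_p$ be the supremum of $|Z_a(c)|$ over those $c\in\mathcal C$ with $2^{-p-1}R<|c|\le2^{-p}R$. Since $Z_a(c)=|c|Z_a(c/|c|)$, the case of the sphere gives $EV_p\le L\Gamma(\mathcal C)$.

As a function of $G$, the variable $V_p$ is $2^{-p}R$-Lipschitz. Its standard deviation is thus at most $2^{-p}R$, by the Gaussian Poincaré inequality. Hence
$$E\sup_pV_p\le\sup_pEV_p+\sum_p2^{-p}R\le L\Gamma(\mathcal C).\qquad\square$$

## 4. Tightness and proof of Theorem 1.1

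Let $\nu$ be a finite signed measure on $[-1,1]$, a noise $\phi\,dW$ with $\phi\in L_2[-1,1]$, or a sum of the two. Put $\hat\nu(k)=\int e^{-\mathrm i\pi ku}\nu(du)$. For $|y|\le1/2$, the convolution $K*\nu(y)$ is unchanged if $K$ is replaced by its 2-periodic extension. Thus, for almost all such $y$,
$$K*\nu(y)=\frac12\sum_{k\in\mathbf Z}\hat K(k)\hat\nu(k)e^{\mathrm i\pi ky}. \tag{4.1}$$
Parseval's identity gives
$$\int_{-1/2}^{1/2}|K*\nu|\,dy\le\Big(\sum_{k\ge0}|\hat K(k)|^2|\hat\nu(k)|^2\Big)^{1/2}. \tag{4.2}$$

Take $\mathbb Y=\mathbf R/2\mathbf Z$, $\mu=dy/2$ and $e_k(y)=e^{\mathrm i\pi ky}$. Define $c(K)$ by $c_0=\hat K(0)/\sqrt2$ and $c_k=\hat K(k)$ for $k\ge1$, so that $|c(K)|=\|K\|_2\ge1$. For independent white noises $dW_i$ on $[-1,1]$, formula (4.1) identifies $K*dW_i(y)$ with $S_{c(K)}(i,y)$. Therefore
$$\Xi_\alpha(K):=\sum_{i\le T}\alpha_i\int_{-1/2}^{1/2}\big(|K*dW_i|-\kappa\|K\|_2\big)\,dy=2Z_a(c(K)),\qquad a(i,y)=\alpha_i1_{\{|y|\le1/2\}} .$$

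A countable supremum of absolute values of centered jointly Gaussian variables is either a.s. infinite or has all moments [Ledoux and Talagrand (1991), Chapter 3]. So (1.2) is equivalent to $\Gamma(\{c(K):K\in\mathcal K\})<\infty$.

For a finite partition $\mathcal P$ of $\mathcal K$, let $\|z\|_{\mathcal P}$ be the largest oscillation of a function $z$ on a cell of $\mathcal P$.

**PROPOSITION 4.1.** *Let $\mathcal K$ be a countable class of kernels that is relatively compact in $L_2$ and satisfies (1.2). For each $\eta>0$ there are a finite partition $\mathcal P$ and $\alpha_0>0$ such that $E\|\Xi_\alpha\|_{\mathcal P}\le\eta$, for every $T$, whenever $\sum\alpha_i^2\le1$ and $\alpha^*:=\max|\alpha_i|\le\alpha_0$.*

**PROOF.** The set $\mathcal C=\{c(K)/\|K\|_2\}$ is relatively compact and has $\Gamma<\infty$. By compactness, the quantities
$$\delta_M=\sup_{\mathcal C}|c-P_Mc|,\qquad \omega_M^2=\sup_{\mathcal C}\sup_{|s|\le1/M}\sum_k|c_k|^2|e^{\mathrm i\pi ks}-1|^2$$
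tend to 0 as $M\to\infty$.

Fix $j$ and $M$, and use (3.4) with $\pi(c)=P_Mc^{(j)}$. Apply (3.2) with $t=\sqrt{\alpha^*}$ to both terms. By (3.5) and Lemma 2.1(ii), the resulting error is at most $L(\mathcal E_jt)^{1/2}+L\mathcal E_jt$. This tends to 0 with $\alpha^*$. What remains is at most
$$E\big|\big\langle a(\operatorname{sgn}\tilde U_b-\operatorname{sgn}\tilde U_{b'}),v'\big\rangle\big|+E|\langle\phi,v-v'\rangle|,\qquad\phi=a\operatorname{sgn}\tilde U_b . \tag{4.3}$$
The first term is at most $L\mathcal E_j^{1/2}\delta_M^{1/6}$, by (3.5) and (3.6).

The function $v-v'$ contains only frequencies $|k|>M$. Let $Q_M$ be the projection onto these frequencies. Since $M\int_0^{1/M}|e^{\mathrm i\pi ks}-1|^2ds\ge1$ for $|k|>M$,
$$\|Q_M\phi\|^2\le M\int_0^{1/M}\|\phi(\cdot,\cdot+s)-\phi\|^2\,ds .$$
The sequence $b_k(e^{\mathrm i\pi ks}-1)$ is predictable. So Lemma 2.1(i) gives $E(\tilde U_b(i,y+s)-\tilde U_b(i,y))^2\le\omega_M^2$ for $|s|\le1/M$. By (3.3),
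$$E\|Q_M\phi\|^2\le L(M^{-1}+\omega_M^{2/3}),$$
where $M^{-1}$ accounts for the endpoints of $[-1/2,1/2]$. Hence (4.3) is at most
$$L\mathcal E_j^{1/2}\big(\delta_M^{1/6}+M^{-1/2}+\omega_M^{1/3}\big).$$

These bounds do not depend on $F$ or $T$. Together with Proposition 3.1, they show that $E\sup_{\mathcal C}|Z_a(c)-\bar Z(P_Mc^{(j)})|$ can be made arbitrarily small by choosing first $j$, then $M$, then $\alpha_0$.

The map $c\mapsto P_Mc^{(j)}$ takes finitely many values, because (2.2) and $t_k\ge2^{-k-1}$ bound the level $\ell$ of each $k\le M$. Partition $\mathcal K$ according to these values, and refine the partition so that $\|K\|_2$ has small oscillation on each cell. The conclusion follows from $\Xi_\alpha(K)=2\|K\|_2Z_a(c(K)/\|K\|_2)$ and $E\sup_{\mathcal C}|Z_a|\le L\Gamma$. $\square$

**PROOF OF THEOREM 1.1.** Introduce the windows and enlarged windows
$$V_i=[(i-\tfrac12)h,(i+\tfrac12)h),\qquad \bar V_i=[(i-1)h,(i+1)h).$$
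The contribution of $V_i$ to $\int|K_h*dW|$ is $\sqrt h\int_{-1/2}^{1/2}|K*dW_i|$, where $dW_i$ is the rescaled noise on $\bar V_i$. These contributions form a stationary 1-dependent sequence with finite variance. The central limit theorem for such sequences gives finite-dimensional convergence, with covariance $\sigma$.

Assume (1.2). The even complete windows in $[0,1]$ give a process $\Xi_\alpha$ with $\alpha_i=\sqrt h$, and so do the odd ones. By (4.2), the two incomplete windows contribute $O(\sqrt h)$ to the expected supremum. Proposition 4.1 now gives weak convergence [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6].

Conversely, suppose that $\sup_K|\xi^W_h(K)|<\infty$ with positive probability for some $h\le1/2$. The centering terms are bounded and $V_1\subset[0,1]$. So $\sup_K\int_{-1/2}^{1/2}|S_{c(K)}(1,y)|\,dy$ is finite with positive probability, and hence square integrable. By rotation invariance, $\sup_K\int|S_{c(K)}(1,\cdot)|\,d\mu$ is square integrable too.

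Khinchin's inequality for the independent uniform phases of the $g_{1k}$ gives, for each $c$,
$$\Big(\sum_k|c_k|^2|g_{1k}|^2\Big)^{1/2}\le L\,E\Big[\int|S_c(1,\cdot)|\,d\mu\ \Big|\ (|g_{1k}|)_k\Big].$$
Taking the supremum over $c=c(K)$ proves (1.2). $\square$

## 5. Poissonization and proof of Theorem 1.2

We need a special case of Lemma 2.1 of GMZ.

**FACT 5.1.** *Let $P(X\in B)\le1/2$, and let $H$ be a nonnegative measurable function of a finite point configuration in $B$. Its expectation for the points of $X_1,\dots,X_n$ in $B$ is at most twice its expectation for a Poisson process of intensity $nf$ on $B$.*

We also use the following consequence of the union bound: if $P(|Y_k|>t)\le4\exp(-t^2/v)$ for all $k\ge0$ and $t>0$, then
$$E\sup_k|Y_k|^2/\log(k+2)\le Lv. \tag{5.1}$$

The next lemma uses the dyadic scheme of Komlós, Major and Tusnády (1975, 1976). We analyze it through the Haar expansion, as in Koltchinskii (1994) and Rio (1994).

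**LEMMA 5.1.** *Let $n\ge3$, and let $\lambda\ge0$ be a function on $[-1,1]$ with $m=\int\lambda\le n$. A Poisson process $\Pi$ of intensity $\lambda$ and a white noise $dW$ can be coupled so that $\nu=\Pi-\lambda\,du-\sqrt\lambda\,dW$ satisfies*
$$E\max_{0\le k\le n}\frac{|\hat\nu(k)|^2}{k+1}\le L\log^5n,\qquad E\sup_{k\ge0}\frac{|\hat\nu(k)|^2}{\log(k+2)}\le Lm .$$

**PROOF.** The second bound holds for any coupling. For the Gaussian part, apply (5.1). For the Poisson part, condition on the number $N$ of points. Each coefficient is then a sum of $N$ bounded independent centered terms, plus a term of modulus at most $|N-m|$. Hoeffding's inequality and (5.1) give the bound.

For the first bound, apply the quantile transformation of $\lambda/m$. It suffices to couple a Poisson process $\Pi_0$ of intensity $m$ on $[0,1]$ with a white noise $dB$ so that, for $p\ge2$,
$$\Big\|\int\phi\,(d\Pi_0-m\,dt-\sqrt m\,dB)\Big\|_{L_p(P)}\le Lp^{3/2}\sqrt V\log n \tag{5.2}$$
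whenever $|\phi|\le1$ and $\phi$ has total variation at most $V$, with $V\ge1$. Indeed, the real and imaginary parts of $\hat\nu(k)$ have this form with $V=4(k+1)$, and we may take $p=2\log n$.

By the Komlós–Major–Tusnády theorem, the total count $N$ and $B(1)$ can be coupled so that $\|N-m-\sqrt mB(1)\|_p\le Lp\log n$.

For a dyadic interval $I$ with halves $I^\pm$, put $Z_I=|I|^{-1/2}(B(I^-)-B(I^+))$. These are independent $N(0,1)$ variables, which we take independent of $(N,B(1))$. Given the count $N_I$, define $D_I=N_{I^-}-N_{I^+}$ as the quantile transform of $Z_I$ to the law of a sum of $N_I$ independent random signs. The resulting counts are those of a Poisson process.

Tusnády's inequality [Bretagnolle and Massart (1989)] states that $|D_I-\sqrt{N_I}Z_I|\le2+Z_I^2/4$. The Chernoff bound gives $P(|\sqrt{N_I}-\sqrt{m|I|}|>t)\le2e^{-t^2}$. Hence
$$\chi_I:=D_I-\sqrt{m|I|}\,Z_I\qquad\text{satisfies}\qquad\|\chi_I\|_p\le Lp .$$
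Given the counts $N_I$ of one level, the $\chi_I$ of that level are independent and symmetric.

Choose $q$ with $n\le2^q<2n$, and let $\phi_q$ be the average of $\phi$ over the dyadic intervals of length $2^{-q}$. Then
$$\phi_q=\int\phi+\sum_{\ell<q}\sum_{|I|=2^{-\ell}}\beta_I(1_{I^-}-1_{I^+}),$$
and on each level $\sum\beta_I^2\le\sum|\beta_I|\le V$. A level contributes $\sum\beta_I\chi_I$ to the integral in (5.2). By the inequalities of Khinchin and Minkowski, its $L_p$-norm is at most $Lp^{3/2}\sqrt V$.

Finally, $|\phi-\phi_q|\le2$ and $m\int(\phi-\phi_q)^2\le2V$. By Bernstein's inequality, the Poisson and Gaussian integrals of $\phi-\phi_q$ have $L_p$-norm at most $L(\sqrt{pV}+p)$. Adding the contributions proves (5.2). $\square$

**PROOF OF THEOREM 1.2(a).** Write $h=h_n$, $T=T_n$ and $r=n/(T\log^5n)$.

Since $\hat K(0)=1$, we have $\tau(r)\ge(\log2)\min(1,1/r)$. So (1.4) forces $T/r\to0$, and in particular $nh^2\to\infty$. Finite-dimensional convergence then follows from GMZ. Their Theorem 6.1 gives it for bounded kernels. Their Proposition 3.2, which states that $E(\xi_n(K)-\xi_n(K'))^2\le L\|K-K'\|_2^2$ for large $n$, extends it to all kernels by truncation.

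Also $\tau(1)\le r\tau(r)<\infty$ for large $n$. Hence $\mathcal K$ is relatively compact and, by (5.1), satisfies (1.2).

It remains to find finite partitions $\mathcal P$ for which $\limsup_nE\|\xi_n\|_{\mathcal P}$ is arbitrarily small. Since $\xi_n$ is $L_2$-continuous in $K$, we may replace $\mathcal K$ by a countable dense subclass. Take $\mathcal P$ from Proposition 4.1.

The complement of the windows $V_i$, $|i|\le T+2$, is affected only by observations with $|X|>R_n$. Its contribution to $E\sup_K|\xi_n(K)|$ is at most $4\sqrt n\,P(|X|>R_n)\sup_K\|K\|_1$, which tends to 0.

For large $n$, every $\bar V_i$ has probability at most $1/6$. As in GMZ, we can therefore split the indices $|i|\le T+2$ into six groups, so that within a group the $\bar V_i$ are disjoint and have total probability at most $1/2$. Fix one group. All sums below run over it. Put
$$Y(K)=\sqrt n\sum_i\int_{V_i}|f_{n,K}-Ef_{n,K}|,\qquad\alpha_i=\sqrt h\,\inf_{\bar V_i}\sqrt f,\qquad z(K)=\kappa\|K\|_2\sum_i\alpha_i .$$
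Since $\alpha_i^2\le P(X\in V_i)$, we have $\sum\alpha_i^2\le1$ and $\max\alpha_i\to0$.

Let $\Pi_i$ be independent Poisson processes on $[-1,1]$ with intensities $\lambda_i(u)=nhf(h(i+u))$. The Poisson counterpart of $Y$ is
$$Y'(K)=n^{-1/2}\sum_i\int_{-1/2}^{1/2}|K*(\Pi_i-\lambda_i\,du)|\,dy .$$
Jensen's inequality and Fact 5.1 give
$$E\|Y-EY\|_{\mathcal P}\le2E\|Y-z\|_{\mathcal P}\le4E\|Y'-z\|_{\mathcal P}. \tag{5.3}$$

Apply Lemma 5.1 independently for each $i$, and denote its two suprema by $A_i$ and $A_i'$. Splitting the sum at $k+1=r\le n$ gives
$$\sum_{k\ge0}|\hat K(k)|^2|\hat\nu_i(k)|^2\le(2rA_i+A_i')\,\tau(r).$$
There are at most $LT$ indices, and $\sum_i\int\lambda_i\le n$. Now replace $\Pi_i-\lambda_i\,du$ by $\sqrt{\lambda_i}\,dW_i$ in $Y'$. By (4.2) and the Cauchy–Schwarz inequality, the expected supremum of the error is at most
$$L\Big(\frac Tn\,\tau(r)\,(Tr\log^5n+n)\Big)^{1/2}\le L\sqrt{T\tau(r)}\to0 .$$

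Next replace $\sqrt{\lambda_i}$ by the constant $\sqrt n\,\alpha_i$. The Fourier coefficients of $\phi\,dW_i$ are Gaussian with second moment at most $2\|\phi\|_\infty^2$. By (4.2) and (5.1), the expected supremum of this second error is at most
$$L\sqrt{\tau(1)h}\,\sum_i\operatorname{osc}(\sqrt f,\bar V_i)\le L\sqrt{\tau(1)/h}\int\operatorname{osc}\big(\sqrt f,[x-2h,x+2h]\big)\,dx .$$
This tends to 0 by (1.3).

We have shown that $E\sup_K|Y'-z-\Xi_\alpha|\to0$. By Proposition 4.1, the upper limit of (5.3) is at most $4\eta$. Adding the six groups gives $\limsup_nE\|\xi_n\|_{\mathcal P}\le24\eta$. $\square$

**PROOF OF THEOREM 1.2(b).** We may take $\mathcal K$ countable. Fix $h\le1/2$ and let $n\to\infty$. By the central limit theorem in $L_2(V_1)$, the functions $\sqrt n(f_{n,K}-Ef_{n,K})$ converge in law to $K_h*dW-\int_0^1dW$, jointly for finitely many $K$.

The converse part of the proof of Theorem 1.1 used only boundedness of $\mathcal K$ in $L_2$. It shows that $\sup_K\int_{V_1}|K_h*dW|=\infty$ a.s. On the other hand, $\sqrt nE\|f_{n,K}-Ef_{n,K}\|_1\le2h^{-1/2}\|K\|_2$. Hence $\sup_K|\xi_n(K)|\to\infty$ in probability for fixed $h$.

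For $j\ge2$, choose increasing $n_j$ such that $h^*_{n_j}\le1/j$ and $P(\sup_K|\xi_{n_j}(K)|>j)\ge1/2$ at bandwidth $1/j$. Set $h_{n_j}=1/j$, and $h_n=h_n^*$ for all other $n$. $\square$

## 6. Proof of Corollary 1.1

Let $e_k$ be the characters of the cyclic group $\mathbf Z_Q$. The vector $\gamma=Q^{-1/2}\operatorname{Re}\sum_kg_ke_k$ is standard Gaussian. For real $x$, the cyclic convolution is
$$x*\gamma=\operatorname{Re}\sum_kc_k(x)g_ke_k,\qquad c_k(x)=Q^{-1/2}\sum_vx_v\overline{e_k(v)},\qquad|c(x)|=|x| . \tag{6.1}$$

*Upper bound.* Cut the rows of $A$ into consecutive blocks of $M$ rows, the last possibly shorter. On each block, $Ax$ is a restriction of a convolution (6.1) with $Q=2M$. Blocks of the same parity involve disjoint sets of variables.

Apply Theorem 1.3 to each parity, with $a=2M/N$ on the rows present and $a=0$ elsewhere. Then $\|a\|^2\le2M/N$ and $\Gamma^2\le E\max_{k<2M}|g_k|^2\le L\log M$. This proves the upper bound.

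*Lower bound.* Realize all of $Ax$ through (6.1) with $Q=2N$. For $0\le p<M$, let $B_p$ be the set of $k$ for which $k/Q-p/M$ lies in $[-1/(2M),1/(2M))$ modulo 1. These sets are disjoint, and $N/M\le|B_p|\le4N/M$.

The complex unit vector $z_v=M^{-1/2}e^{2\pi\mathrm ipv/M}$ has $|c_k(z)|^2\ge4M/(\pi^2Q)$ on $B_p$. Normalizing its real or its imaginary part gives a real unit vector $x^p$ with $\sum_{k\in B_p}|c_k(x^p)|^2\ge1/20$.

Put $\delta=\frac14\min(1,\sqrt{M\log M/N})$ and $F=\sup_{|x|=1}\|Ax\|_1/(\kappa N)$. Let $P_p$ be the law obtained by multiplying the variances of the $g_k$, $k\in B_p$, by $1+\delta$. Testing with $x^p$ gives
$$E_pF\ge(1+\delta/20)^{1/2}\ge1+\delta/50 .$$

Under the original law, the densities $dP_p/dP$ are independent. Their second moments are $(1-\delta^2)^{-|B_p|}\le e^u$, where $u=8\delta^2N/M\le\frac12\log M$. Their average therefore has variance at most $(e^u-1)/M\le uM^{-1/2}$.

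Also $F$ is $L\sqrt{M/N}$-Lipschitz in $\gamma$, so $\operatorname{Var}F\le LM/N$. The Cauchy–Schwarz inequality gives
$$EF\ge\frac1M\sum_pE_pF-L\delta M^{-1/4}\ge1+\delta/100$$
for large $M$. $\square$

## 7. Proof of Theorem 1.4

We use the matching vector codes of Yekhanin (2008) and Efremenko (2012). A connection between locally decodable codes and large deviations of empirical means in the supremum norm was found by Briët, Dvir and Gopi (2019).

**FACT 7.1** [Grolmusz (2000)]. *For all large $r$ there are $T\ge\exp(\log^2r/(L\log\log r))$ vectors $u_i\in\{0,1\}^r$ such that $u_i\cdot u_l$ is divisible by 15 if and only if $i=l$.*

**LEMMA 7.1.** *For an unbounded set of integers $T$, there exist*

- *an integer $M\ge3$ with $\log M=T^{o(1)}$;*
- *for each $i\le T$, distinct integers $d_{i1},\dots,d_{i,30}$ in $[0,M/100]$;*
- *for each $\varepsilon\in\{-1,1\}^T$, a function $x^\varepsilon:\mathbf Z\to\{-1,0,1\}$ vanishing off $[0,M)$;*

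*such that, for all $i$ and $\varepsilon$,*
$$\frac{\varepsilon_i}M\sum_z\prod_{t=1}^{30}x^\varepsilon(z+d_{it})\ge\frac1{25}. \tag{7.1}$$

**PROOF.** Take $u_i$ from Fact 7.1, and put $Q=1500(r+1)$ and $M=Q^{r+1}$. Identify $z\in[0,M)$ with its digits $(z_0,z')$ in base $Q$. Let $\omega$ generate the multiplicative group of the field $\mathbf F_{16}$, and let $\chi:\mathbf F_{16}\to\{-1,1\}$ be a nontrivial additive character. Define
$$C(z)=\sum_{l:\,\varepsilon_l=-1}\omega^{z_0+u_l\cdot z'},\qquad x^\varepsilon(z)=\chi(C(z)).$$
Let the $d_{it}$ be the integers with digits $(v,wu_i)$, where $v\in\{0,1\}$ and $0\le w\le14$. One of them is 0, so only $z\in[0,M)$ contribute to (7.1).

For all but a fraction $1/100$ of these $z$, every digit is less than $Q-14$, and adding $d_{it}$ causes no carry. The sum $\sum_w\omega^{w\,u_l\cdot u_i}$ equals 1 if $l=i$ and 0 otherwise. So for such $z$ the product in (7.1) equals 1 if $\varepsilon_i=1$. If $\varepsilon_i=-1$, it equals $\chi((1+\omega)\omega^{z_0+u_i\cdot z'})$, whose average over all $z$ is $-1/15$. Since $1/15-2/100>1/25$, we obtain (7.1). $\square$

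Put $H^\varepsilon(y)=x^\varepsilon(\lfloor2My\rfloor)$, which vanishes off $[0,1/2)$. For $g\in\mathbf R^{30}$ put
$$\Phi_i^\varepsilon(g)=\int\Big|\sum_tg_tH^\varepsilon\Big(y+\frac{d_{it}}{2M}\Big)\Big|\,dy .$$

**LEMMA 7.2.** *For independent standard Gaussian vectors $g^1,\dots,g^T$ in $\mathbf R^{30}$,*
$$E\max_\varepsilon\sum_i\big\{\Phi^\varepsilon_i(g^i)-E\Phi_i^\varepsilon(g^i)\big\}\ge T/L .$$

**PROOF.** Consider the constant function 1 and the functions $g\mapsto|g\cdot v|$, where $v\in\{-1,0,1\}^{30}$ is nonzero and taken up to sign. They are linearly independent, since the latter fail to be smooth on distinct hyperplanes. The product $\prod_tv_t$ is even in $v$. So there are a function $\theta$ with $|\theta|\le1$ and a universal $c_0>0$ such that
$$E\theta(g^1)=0,\qquad E\,\theta(g^1)|g^1\cdot v|=c_0\prod_tv_t\quad\text{for all }v\in\{-1,0,1\}^{30} .$$

Given the $g^i$, draw the $\varepsilon_i$ independently with mean $\theta(g^i)$. Conditionally on $\varepsilon$, the vector $g^i$ has density $1+\varepsilon_i\theta$ with respect to the Gaussian law. The conditional mean of the $i$th centered term is therefore
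$$c_0\,\varepsilon_i\int\prod_tH^\varepsilon\Big(y+\frac{d_{it}}{2M}\Big)dy\ge\frac{c_0}{50},$$
by (7.1). The maximum over $\varepsilon$ is at least the value at this random choice. $\square$

**PROOF OF THEOREM 1.4.** For each $j\ge1$, choose $T=T_j$ and $M=M_j$ in Lemma 7.1 so that $a_j=(\log M_j)^{-j}$ satisfies $a_j(2^{-j}T_j)^{1/2}\ge j$. With $K_0=4\cdot1_{[-1/2,-1/4]}$, let $\mathcal K$ consist of the kernels
$$K_j^\varepsilon=\Big(1-a_j\int H^\varepsilon\Big)K_0+a_jH^\varepsilon,\qquad j\ge1,\quad\varepsilon\in\{-1,1\}^{T_j}.$$
They satisfy $|K|\le6$ and $\|K\|_1\le2$.

*Part* (a). We have $\|H^\varepsilon\|_2\le1$ and $|\hat H^\varepsilon(k)|\le LM/k$. Splitting the sum at $k=M^4$ gives
$$\sum_k|\hat H^\varepsilon(k)|^2\log^\beta(k+2)\le C_\beta\log^\beta M$$
for every $\beta>0$. By the choice of $a_j$, it follows that $\tau(r)=O(\log^{-\beta}r)$ for every $\beta$. Thus (1.4) holds, and Theorem 1.2(a) applies.

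*Part* (b). We construct the law of $X$ as $\sum_j2^{-j}\mu_j$, with $\mu_j$ supported in the middle third of $(2^{-j},2^{1-j})$. Fix $j$. The estimates below hold whatever the other components are.

For large $n$, put $h=h_n$ and choose points $y_1,\dots,y_T$ near the center of this interval, at mutual distances at least $3h$. For the moment, let $\mu_j$ be uniform on the $30T$ points $y_i-hd_{it}/(2M)$. Let $N_{it}$ be the numbers of observations at these points, and put
$$p=\frac{2^{-j}}{30T},\qquad g^{i,n}_t=\frac{N_{it}-np}{\sqrt{np}} .$$

For $K=K_j^\varepsilon$, the function $f_{n,K}-Ef_{n,K}$ is a sum of three parts with disjoint supports. They come from the other components, from the $K_0$ term applied to $\mu_j$, and from the $H^\varepsilon$ term applied to $\mu_j$. Accordingly, $\xi_n(K)$ is a sum of three centered terms. By Jensen's inequality, we may condition each on $(N_{it})$ when bounding $E\max_\varepsilon|\xi_n(K_j^\varepsilon)|$ from below.

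1. The first term becomes a centered function of $\sum N_{it}$ that is $2n^{-1/2}$-Lipschitz. Its expected maximum modulus over $\varepsilon$ is at most $L$.
2. The second term is a number of modulus at most 2 times a variable that does not depend on $\varepsilon$. By the Efron–Stein inequality, this variable has variance at most $L$.
3. The third term is $a_j\sqrt p\sum_i\{\Phi_i^\varepsilon(g^{i,n})-E\Phi_i^\varepsilon(g^{i,n})\}$.

As $n\to\infty$, the array $(g^{i,n}_t)$ converges in law, with bounded second moments, to a Gaussian array with covariance $I-p\mathbf 1\mathbf 1^{\top}$. Adding $\sqrt p\,\zeta$ to every entry, with an independent $N(0,1)$ variable $\zeta$, makes the limit standard Gaussian. This changes $a_j\sqrt p\sum_i\Phi_i^\varepsilon$ by at most $|\zeta|$. Lemma 7.2 therefore gives, for some $n=n_j>n_{j-1}$,
$$E\max_\varepsilon|\xi_{n}(K_j^\varepsilon)|\ge L^{-1}a_j\sqrt p\,T-L\ge j/L-L . \tag{7.2}$$

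Now spread each atom of $\mu_j$ uniformly over an interval of length $\delta h$. Under the natural coupling, this changes each $\xi_{n_j}(K_j^\varepsilon)$ by at most
$$4\sqrt{n_j}\,\max_\varepsilon\sup_{|s|\le\delta}\|K_j^\varepsilon(\cdot+s)-K_j^\varepsilon\|_1 ,$$
which is at most 1 for small $\delta$. Doing this for every $j$ produces a density on $[0,1]$ for which (7.2) holds for all $j$.

Finally, changing one observation changes $\sup_{\mathcal K}|\xi_n|$ by at most $4/\sqrt n$. Its variance is therefore bounded, and $\sup_{\mathcal K}|\xi_{n_j}|\to\infty$ in probability. $\square$
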